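# Tight Worst-Case Upper Bound on the Number of Models of Twin-Free XSAT Formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

The common literals principle for #XSAT merges variables that occur in exactly the same clauses. We ask how many models can remain when nothing is left to merge. Consider formulae in which no clause repeats a variable, and call two variables twins if their occurrences agree, possibly after negating one of them. A formula whose $n$ variables include no twins has at most $7^{n/8}\approx 1.2754^n$ models, and we characterize equality. More generally, if $s$ variables have no twin and the others form twin classes of sizes $r_1,\dots,r_t$, there are at most $7^{s/8}r_1\cdots r_t$ models. This is sharp whenever 8 divides $s$. We also prove that Knuth's Algorithm X, branching on an element that lies in the fewest sets, has worst-case search tree size $\Theta(7^{n/8})$ on exact cover instances with $n$ distinct nonempty sets.

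## Introduction

Exact exponential algorithms are closely tied to extremal bounds on the number of solutions. The standard example is the theorem of Moon and Moser (1965) that a graph on $n$ vertices has at most $3^{n/3}$ maximal independent sets. A tight bound of this kind tells us how fast an algorithm that lists all solutions can possibly be.

In exact satisfiability (XSAT), a model is an assignment that makes exactly one literal of every clause true, and #XSAT asks for the number of models. Without negations, XSAT is the exact cover problem: clauses are elements, and each variable is the set of clauses containing it. Disjoint 3-clauses give $3^{n/3}$ models. This example is degenerate, since the variables of each clause are interchangeable. The *common literals principle* of Zhou and Yin (2011) replaces such a group by one variable and records its size.

Earlier work on #XSAT mostly concerns running time. Dahllöf, Jonsson and Beigel (2004) obtained $O(1.2190^n)$, and Zhou and Yin used their principle together with resolution to reach $O(1.1995^n)$. Chen, Jiang and Zhu (2026) give a subexponential counting algorithm, built on the fixed-width counting theorem of OpenAI. These algorithms do not bound the number that they compute. Sharp bounds are known for perfect matchings of simple graphs (see Alon and Friedland 2008), where every variable occurs exactly twice.

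The closest work is the analysis by Eppstein (2008) of Algorithm X (Knuth 2000) on $n$ distinct sets, presented in Knuth (2022, Section 7.2.2.1). It shows that the search tree has $O(4^{n/5})=O(1.3196^n)$ nodes and can have $\Omega(7^{n/8})$ nodes. (These two bounds are quoted from memory; no proof below depends on them.)

This paper asks how many models a formula can have, given the sizes of its groups of common literals. Theorem 9 gives the bound $7^{s/8}r_1\cdots r_t$ stated in the abstract. On the way, Theorem 7 closes the gap in the analysis of Algorithm X. The lower bound $7^{n/8}$ is Eppstein's; our contribution is the upper bounds and the case of equality.

## Problem Definitions

The variables of a formula $F$ are those that occur in it. Their number is $n$, or $n(F)$, and $M(F)$ is the number of models. No clause of an input formula contains a variable twice. The formula with no clauses has one model.

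The *column* of a variable $x$ has one entry for each clause. The entry is $1$ if the clause contains $x$, $-1$ if it contains $\neg x$, and $0$ otherwise. Two variables are *twins* if their columns are equal or opposite, and $F$ is *twin-free* if it has no twins. Opposite occurrences cannot be ignored: disjoint copies of $(x\vee y)\wedge(\neg x\vee\neg y)$ have $2^{n/2}$ models.

A formula is *monotone* if it has no negations. A monotone formula is twin-free exactly when the common literals principle cannot remove a variable from it. We treat its clauses as sets, identify equal clauses, and identify a model with its set of true variables. For monotone $F$ we use the following notation.

- $N[x]$ is the union of the clauses containing $x$. Its other members are the *neighbours* of $x$.
- $F[x]$ is obtained by removing the clauses containing $x$ and deleting $N[x]$ from the others.
- $F[\neg x]$ is obtained by deleting $x$ from every clause.

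Neither operation removes a clause containing a surviving variable, so both preserve twin-freeness. A *partial model* is a set $P$ of variables that meets each clause at most once. We write $N[P]=\bigcup_{x\in P}N[x]$, and $F[P]$ for the result of setting all of $P$ true.

A clause is *short* if it has at most two variables. A *core* is a monotone formula with no short clause. In particular, the formula with no clauses is a core.

The extremal formula is

$$Q=(s_1\vee e_4\vee e_1)\wedge(s_2\vee e_1\vee e_2)\wedge(s_3\vee e_2\vee e_3)\wedge(s_4\vee e_3\vee e_4).$$

It is twin-free and has eight variables. Its seven models correspond to the matchings of a 4-cycle.

Throughout, $\alpha=7^{1/8}$, $\beta=1/\alpha$ and $\gamma=2\beta^3$. All numerical comparisons can be checked from these rounded values.

| $\alpha$ | $\beta$ | $\beta^2$ | $\beta^3$ | $\beta^4$ | $\beta^5$ | $\beta^7$ | $\gamma$ |
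|---|---|---|---|---|---|---|---|
| 1.27537 | .78408 | .61479 | .48205 | .37796 | .29636 | .18220 | .96409 |

**Estimating the Branching Tree**

Branching on a clause of $Q$ has branching vector $(3,5,5)$, and $\beta^3+2\beta^5>1$. So branching numbers alone cannot prove the bound. As in measure and conquer (Fomin, Grandoni and Kratsch 2009), we give credit for the short clauses that a branching creates. The credit must not depend on which short clause is processed next. For monotone $F$ define

$$w(F)=\sum_P\beta^{|N[P]|},$$

where $P$ ranges over the inclusion-minimal partial models for which $F[P]$ is a core. For a clause $C$ define

$$B(F,C)=\sum_{x\in C}\beta^{|N[x]|}\,w(F[x]).$$

**Theorem 1.** If $F$ is a core, then $w(F)=1$. If $C$ is any short clause of a monotone formula $F$, then $w(F)=B(F,C)$.

Proof. For a core, the only minimal set is $P=\emptyset$. Now let $C$ be short. If $F[P]$ is a core, then $P$ contains exactly one $x\in C$, since otherwise a subset of $C$ survives. Every $P'\subseteq P$ for which $F[P']$ is a core contains the same $x$. Hence $P$ is minimal for $F$ if and only if $P\setminus\{x\}$ is minimal for $F[x]$. The numbers of variables removed in the two stages add up, which gives the identity. □

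## Bounding the Number of Models

We first remove negations and then estimate $w$ and $B$. These estimates settle the monotone twin-free case, to which we finally add twins.

### Reduction Principle

Resolution for XSAT (Byskov, Madsen and Skjernaa 2005; Zhou and Yin 2011) eliminates a variable, and this can create twins. Keeping one parent clause avoids the problem. Call a variable *frozen* if it has the same value in all models.

**Theorem 2.** Let $M(F)>0$. There is a monotone formula $F'$ on the non-frozen variables of $F$ whose models, after negating some variables, are the restrictions of the models of $F$. Two of these variables are twins in $F'$ if and only if they are twins in $F$.

Proof. Read a clause as the equation that its literals sum to 1, with $\neg x=1-x$. The columns defined above form the coefficient matrix.

Substitute the frozen values. A clause with a true frozen literal contains only frozen variables, and we drop it. On the remaining columns this deletes only zero rows.

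All later steps preserve the models, so no variable becomes frozen. We allow clauses to be multisets during these steps. A clause that repeats a variable must then be exactly $x\vee\neg x$, since any other such clause forces a literal to be false. This clause gives a zero row, and we drop it whenever it appears.

While some $x$ occurs with both signs, choose a clause $x\vee C$, keep it, and replace every clause $\neg x\vee D$ by $C\vee D$. This adds the equation of $x\vee C$ to other equations. It therefore preserves the models and the kernel of the matrix. In particular, columns stay nonzero and the twin relation is unchanged.

The literal $\neg x$ disappears and no new literal appears, so the process ends. Finally, negate the variables that occur only negatively. □

### Helpful Estimates

**Theorem 3.** Let $F$ be monotone and twin-free.

(a) We have $w(F)\le1$. If $F$ has an empty clause, then $w(F)=0$. If it has a unit clause $\{u\}$, then $w(F)\le\beta^{|N[u]|}\le\beta$.

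(b) If $F$ has a short clause, then $w(F)\le\gamma$. If equality holds, every short clause lies in a component of the form $\{a,b\},\{b,c\}$.

Proof. We use induction on $n$. For cores and for formulae with an empty or unit clause, the claims follow from Theorem 1 and $\beta<\gamma<1$.

Suppose that all clauses have length at least two, and let $C=\{a,b\}$ be any short clause. Since $a$ and $b$ are not twins, one of them has a neighbour outside $C$. Take the first case that applies.

Case 1: Both have a neighbour outside $C$. We claim that $w(F)\le\beta^3+\beta^4<\gamma$. This is immediate if $|N[a]|\ge4$ or $|N[b]|\ge4$. Otherwise take a clause containing exactly one of them, say $b$. It has the form $\{b,c\}$, so $F[a]$ has a clause of length at most one. Then $w(F[a])\le\beta$, and the claim follows.

In the remaining cases we may assume that $a$ lies only in $C$. Thus

$$w(F)=\beta^2w(F[a])+\beta^{|N[b]|}w(F[b]). \tag{1}$$

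Case 2: $|N[b]|\ge5$. Then $w(F)\le\beta^2+\beta^5<\gamma$.

Case 3: $b$ lies in a second 2-clause $\{b,c\}$. Then $F[a]$ has the unit clause $\{c\}$, and each term of (1) is at most $\beta^3$. Equality requires $N[b]=\{a,b,c\}$ and $N[c]=\{b,c\}$, which gives the stated component.

Case 4: None of the above holds. Then $b$ lies in exactly one other clause, of the form $\{b,u,v\}$, and $F[a]$ has the short clause $\{u,v\}$. If $F[b]$ also has a short clause, then $w(F)\le(\beta^2+\beta^4)\gamma<\gamma$.

Otherwise take a clause $E$ containing exactly one of $u,v$, say $v$. It avoids $a$ and $b$. So $E\setminus\{v\}$ is a clause of $F[b]$ and has at least three variables. Hence $|N[v]|\ge5$ in $F[a]$, and $w(F[a])\le\beta^2+\beta^5$. Now (1) gives $w(F)\le2\beta^4+\beta^7<\gamma$. □

**Theorem 4.** Let $F$ be monotone and twin-free. If $F$ has exactly two short clauses, and they are disjoint 2-clauses, then $w(F)\le5\beta^7$.

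Proof. We use induction on $n$. Let the short clauses be $C=\{a,b\}$ and $C'$, and apply the cases of Theorem 3 to $C$. Case 3 cannot occur. Call $(F,C)$ *regular* if Case 4 applies and $C'$ avoids $\{u,v\}$. We first show that

$$w(F)\le3\beta^5<5\beta^7\quad\text{if }(F,C)\text{ is not regular.} \tag{2}$$

In Case 1, we have $w(F)\le\beta^3+\beta^4<3\beta^5$. In Case 2, $F[a]$ contains $C'$, so $w(F)\le\beta^2\gamma+\beta^5=3\beta^5$. In Case 4 with $C'$ meeting $\{u,v\}$, the formula $F[b]$ has a clause of length at most one, so $w(F)\le\beta^2\gamma+\beta^4\beta=3\beta^5$. This proves (2).

Now let $(F,C)$ be regular. Then $G=F[a]$ satisfies the hypothesis, with short clauses $\{u,v\}$ and $C'$. Also $F[b]$ contains $C'$. If $(G,\{u,v\})$ is not regular, then (1) and (2) give

$$w(F)\le\beta^2\cdot3\beta^5+\beta^4\gamma=5\beta^7.$$

If it is regular, we may assume that in $G$ the variable $u$ lies only in $\{u,v\}$, and that $v$ lies in just one more clause $\{v,p,q\}$, with $\{p,q\}$ disjoint from $C'$. The short clauses of $F[b]=G[u]$ are then exactly $\{p,q\}$ and $C'$. Induction applies to both $F[a]$ and $F[b]$, so $w(F)\le(\beta^2+\beta^4)\,5\beta^7<5\beta^7$. □

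**Theorem 5.** Let $C$ be a shortest clause of a twin-free core $F$. Then $B(F,C)\le1$. If equality holds, the component containing $C$ is a copy of $Q$.

Proof. Let $d=|C|\ge3$. For $x\in C$ put

$$O(x)=N[x]\setminus C,\qquad e(x)=\beta^{|O(x)|}w(F[x]),$$

and let $\sigma=\sum_{x\in C}e(x)$. We must show that $\sigma\le\alpha^d$.

Every other clause has a variable outside $C$. So $O(x)=\emptyset$ means that $x$ lies only in $C$, and at most one variable has this property.

All other variables of $C$ have $e\le\beta$, and at most one of them has $e>\beta^2$. Indeed, for such a variable $y$ we have $|O(y)|=1$, and $F[y]$ has no clause of length at most one. If $z$ were a second one, some clause would contain, say, $z$ but not $y$. Only a subset of $O(z)$ would remain of it in $F[y]$, a contradiction.

Case 1: No variable has both $O(x)=\emptyset$ and $e(x)>\beta^2$. Then

$$\sigma\le\beta+(d-1)\beta^2. \tag{3}$$

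From now on, $x$ is the variable with $O(x)=\emptyset$, and $e(x)>\beta^2$. The clauses of $F[x]$ are the sets $D\setminus C$ for $D\ne C$.

Case 2: $F[x]$ has a unit clause $\{u\}$. It comes from $D=(C\setminus\{x\})\cup\{u\}$, and $e(x)\le\beta$. As $e(x)>\beta^2$, Theorem 3(a) shows that $u$ has no neighbour in $F[x]$. Hence $u$ lies only in $D$.

Either (3) holds, or some $y\in C\setminus\{x\}$ has $O(y)=\{u\}$. In the latter case $y$ lies exactly in $C$ and $D$. Each $z\in C\setminus\{x,y\}$ is not a twin of $y$, so it lies in a third clause. That clause avoids $x,y,u$, and therefore has at least two variables outside $C\cup\{u\}$. Thus $|O(z)|\ge3$, and

$$\sigma\le2\beta+(d-2)\beta^3. \tag{4}$$

In the remaining cases, every clause other than $C$ has at least two variables outside $C$. Put

$$Y=\{y\in C:\ |O(y)|=2,\ e(y)>0\}.$$

Variables of $C$ outside $Y\cup\{x\}$ have $e\le\beta^3$. If $y\in Y$, every clause $D\neq C$ containing $y$ satisfies $D\setminus C=O(y)$. So $Y\ne\emptyset$ implies that $F[x]$ has a short clause, and $e(x)\le\gamma$.

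Case 3: $|Y|\le1$. If $Y$ is empty, then $\sigma\le1+(d-1)\beta^3$. Otherwise $\sigma\le\gamma+\beta^2+(d-2)\beta^3$. In both situations

$$\sigma\le\beta^2+d\beta^3. \tag{5}$$

Case 4: $|Y|\ge2$. Distinct $y,z\in Y$ share no clause except $C$. Otherwise $O(y)=O(z)$, and a clause containing just one of them, say $y$, becomes empty in $F[z]$, contradicting $e(z)>0$.

A clause other than $C$ containing $y$ has at least $d-2$ variables in $C$, and it avoids $x$ and $Y\setminus\{y\}$. Hence $Y=\{y,z\}$, and the only such clause is $(C\setminus\{x,z\})\cup O(y)$. The symmetric statement holds for $z$. Thus $F[y]$ contains the short clause $O(z)\setminus O(y)$, and likewise $F[z]$ has a short clause. It follows that

$$\sigma\le\gamma(1+2\beta^2)+(d-3)\beta^3. \tag{6}$$

The bounds obtained so far compare as follows.

| | (3) | (4) | (5) | (6) | $\alpha^d$ |
|---|---|---|---|---|---|
| $d=3$ | 2.014 | 2.050 | 2.061 | not used | 2.074 |
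| $d=4$ | 2.628 | 2.532 | 2.543 | 2.632 | 2.646 |

From $d=4$ on, increasing $d$ by one adds at most $\beta^2$ to each bound and more than $0.72$ to $\alpha^d$. So $B(F,C)<1$, except possibly in Case 4 with $d=3$.

In that case the clauses meeting $C$ are exactly

$$\{x,y,z\},\qquad\{y\}\cup O(y),\qquad\{z\}\cup O(z). \tag{7}$$

The formula $H=F[\neg y]$ has exactly two short clauses, the disjoint pairs $\{x,z\}$ and $O(y)$. Moreover $H[x]=F[x]$ and $H[z]=F[z]$, and each of $x,z$ has one neighbour fewer in $H$ than in $F$. By Theorems 1, 3 and 4,

$$B(F,C)=\beta\,w(H)+\beta^5w(F[y])\le5\beta^8+2\beta^8=1.$$

Suppose that equality holds. Then $w(F[y])=\gamma$, and by symmetry $w(F[z])=\gamma$. By Theorem 3, $O(y)$ and $O(z)$ are disjoint. We can also write $O(y)=\{u,v\}$ and $O(z)=\{u',v'\}$ so that

- $\{u',v'\},\{v',c\}$ is a component of $F[y]$, and
- $\{u,v\},\{v,c'\}$ is a component of $F[z]$.

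Here $c,c'\notin C\cup O(y)\cup O(z)$.

Let $E$ be a clause of $F$ outside (7) that meets $\{u',v',c\}$. Then $E\setminus O(y)$ is $\{u',v'\}$ or $\{v',c\}$. As $|E|\ge3$, it meets $O(y)$, so $E\setminus O(z)$ is $\{u,v\}$ or $\{v,c'\}$. The same conclusions hold if $E$ meets $\{u,v,c'\}$. Therefore either $E=\{u,v,u',v'\}$, or $c=c'$ and $E=\{v,c,v'\}$.

The first clause cannot occur. If it did, setting $u$ or $v$ true in $F[x]$ would empty $\{u',v'\}$, giving $w(F[x])=0$ and $B(F,C)\le2\beta^5<1$. The second must occur, because $F[y]$ contains $\{v',c\}$. Together with (7), it forms a component isomorphic to $Q$. □

### Algorithm X

Figure 1 states Knuth's algorithm in our notation. The first call has $P=\emptyset$. Monotone twin-free formulae with $n$ variables correspond to exact cover instances with $n$ distinct nonempty sets.

---

Algorithm X$(F,P)$

Case 1: $F$ has no clause. Output $P$.

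Case 2: Otherwise, pick any shortest clause $C$ and call X$(F[x],P\cup\{x\})$ for each $x\in C$.

Figure 1: Algorithm X with the shortest-clause rule

---

Give a node of the branching tree with formula $G$ the potential $\Phi(G)=\alpha^{n(G)}w(G)$. If the node branches on $C$, the potentials of its children sum to $\alpha^{n(G)}B(G,C)$. By Theorems 1 and 5 this is at most $\Phi(G)$. Hence, for monotone twin-free $F$ and any set $\mathcal A$ of nodes none of which is an ancestor of another,

$$\sum_{G\in\mathcal A}\Phi(G)\le\Phi(F)\le\alpha^n. \tag{8}$$

**Theorem 6.** A monotone twin-free formula has at most $7^{n/8}$ models. Equality holds exactly for disjoint unions of copies of $Q$.

Proof. The models correspond to the leaves with no clause. Each such leaf has potential 1, so (8) gives the bound.

If equality holds and $n>0$, then $w(F)=1$ and $B(F,C)=1$ at the root. By Theorem 3, $F$ is a core, and by Theorem 5 it has a component $Q$. Remove this component and use induction. The converse follows from $M(Q)=7$. □

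Failed branches have to be counted separately, since their potential may be zero.

**Theorem 7.** On monotone twin-free formulae with $n$ variables, the branching tree of Algorithm X has $O(7^{n/8})$ nodes, however ties are broken. For every $n$, some such formula forces $\Omega(7^{n/8})$ nodes.

Proof. For a node $G$, let $T(G)$ be its subtree, cut off at the first core on each path. If $G$ is a core, $T(G)$ is a single node. Put $\delta=1.273<\alpha$. Then $\delta^{-2}+\delta^{-4}<1$ and $2\delta^{-3}<1$.

We show by induction that $T(G)$ has at most $\delta^{n(G)}$ leaves. Only nodes with two children need attention, and for these we use the cases of Theorem 3.

- In Case 1, each branch removes at least three variables.
- In Cases 2 and 4, one branch removes two variables and the other at least four.
- In Case 3, the branch on $b$ removes at least three variables. The branch on $a$ removes two and is followed by a forced step that removes at least one more.

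This proves the claim. Since the depth is at most $n(G)$, the tree $T(G)$ has at most $(n(G)+1)\delta^{n(G)}$ nodes.

A core with $k$ variables has potential $\alpha^k$, and no node with $k$ variables is an ancestor of another. By (8) there are at most $\alpha^{n-k}$ such core nodes. Each has at most $k$ children. Every node of the tree lies in $T(F)$, or in $T(G)$ for a child $G$ of a core. The number of nodes is therefore at most

$$(n+1)\delta^n+\alpha^n\sum_{k\ge1}k(k+1)(\delta/\alpha)^k=O(\alpha^n).$$

For the lower bound, take $\lfloor n/8\rfloor$ disjoint copies of $Q$ and put each remaining variable in a unit clause. Each of the $7^{\lfloor n/8\rfloor}$ models needs its own leaf. □

### Formulae with Common Literals

After the common literals principle has been applied, some variables stand for classes of two or more twins. To account for this, let $G$ be monotone and twin-free, with each variable marked *light* or *heavy*. A set is light if all its members are. If $G$ has $s$ light variables, define

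$$Z(G)=\beta^s\sum_{S}2^{-f(S)},$$

where $S$ ranges over the models and $f(S)$ is the number of heavy variables outside $S$.

**Theorem 8.** For every such marked formula, $Z(G)\le1$. If $G$ has a light short clause, then $Z(G)\le\gamma$. If it has a light clause of length at most one, then $Z(G)\le\beta$.

Proof. For a set $A$ of variables, let $\pi(A)$ be the product of a factor $\beta$ for each light member and $1/2$ for each heavy member. Then $\pi(A)\le\beta^{|A|}$. Also $\pi(A)\le1/2$, unless $A$ is light and $|A|\le2$.

The models containing $a$ contribute $\pi(N[a])Z(G[a])$ to $Z(G)$ if $a$ is light. They contribute $\pi(N[a]\setminus\{a\})Z(G[a])$ if $a$ is heavy.

We use induction on the number of variables plus the number of heavy variables. An empty clause gives $Z(G)=0$, and a light unit clause gives $Z(G)\le\beta$. A heavy unit clause $\{a\}$ gives $Z(G)\le Z(G[a])$, and a subset of every light clause survives in $G[a]$. So we may assume that all clauses have length at least two.

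We shall twice meet a clause $\{a,b\}$ that is the only clause containing $a$. The set $O=N[b]\setminus\{a,b\}$ is then nonempty, and one of the following holds.

(i) $\pi(O)\le1/2$.

(ii) $O$ is light and $b$ lies in a second 2-clause. Then $Z(G[a])\le\beta$.

(iii) $O=\{u,v\}$ is light and $\{b,u,v\}$ is the only other clause containing $b$. Then $Z(G[a])\le\gamma$.

Case 1: $G$ has a light clause $\{a,b\}$. If both variables have further neighbours, then $Z(G)\le2\beta^3=\gamma$. Otherwise we may assume that $a$ lies only in this clause, and

$$Z(G)=\beta^2Z(G[a])+\beta^2\pi(O)Z(G[b]).$$

In (i) this is at most $\frac32\beta^2<\gamma$, and in (ii) it is at most $2\beta^3$. In (iii), if $G[b]$ has a light short clause, it is at most $(\beta^2+\beta^4)\gamma<\gamma$.

If (iii) holds and $G[b]$ has no such clause, take a clause $E$ containing exactly one of $u,v$, say $v$. Then $E\setminus\{v\}$ is a clause of $G[b]$, so $\pi(E\setminus\{v\})\le1/2$. Branching on $\{u,v\}$ gives $Z(G[a])\le\frac32\beta^2$. Thus $Z(G)\le\frac52\beta^4<\gamma$.

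In the remaining cases there is no light short clause, and we need only $Z(G)\le1$.

Case 2: There is no heavy variable. This is Theorem 6.

Case 3: Some heavy $a$ has $\pi(N[a]\setminus\{a\})\le\beta^2$. Write $Z(G)=Z_0+Z_1$, where $Z_1\le\beta^2$ is the contribution of the models containing $a$. Let $G'$ be $G$ with $a$ marked light. Then $Z(G')=2\beta Z_0+\beta Z_1$, so

$$Z(G)=\tfrac12\bigl(\alpha Z(G')+Z_1\bigr)\le\tfrac12(\alpha+\beta^2)<1.$$

Case 4: Otherwise, a heavy variable $a$ has exactly one neighbour $b$, and $b$ is light. Then

$$Z(G)=\beta Z(G[a])+\tfrac12\beta\,\pi(O)Z(G[b]).$$

In (i), (ii) and (iii) this is at most $\frac54\beta$, $\frac32\beta^2$ and $\beta\gamma+\frac12\beta^3$, respectively. All three are less than $0.998$. □

**Theorem 9.** Let $F$ be an XSAT formula, possibly with negations, in which no clause repeats a variable. Suppose that $s$ variables have no twin and that the others form twin classes of sizes $r_1,\dots,r_t\ge2$. Then

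$$M(F)\le7^{s/8}\,r_1r_2\cdots r_t.$$

The bound is attained for all $r_1,\dots,r_t$ whenever 8 divides $s$. A twin-free formula has exactly $7^{n/8}$ models if and only if, after renaming and negating variables, its models are those of $n/8$ disjoint copies of $Q$.

Proof. Assume that $M(F)>0$. Put $h(0)=1$, $h(1)=\alpha$, and $h(r)=r$ for $r\ge2$. The claimed bound is the product of $h$ over the sizes of all twin classes. Passing to the formula $F'$ of Theorem 2 preserves the number of models and can only shrink each class. Since $h$ is nondecreasing, we may assume that $F$ is monotone.

Keep one variable from each class to obtain a twin-free formula $G$. Let $r(x)$ be the size of the class of $x$, and mark $x$ heavy if $r(x)\ge2$. A model of $F$ consists of a model $S$ of $G$ and a choice of one variable from the class of each $x\in S$; this is the common literals principle. Hence, by Theorem 8,

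$$\frac{M(F)}{\alpha^s r_1\cdots r_t}=\beta^s\sum_S\ \prod_{x\notin S}\frac1{r(x)}\le Z(G)\le1.$$

The disjoint union of $s/8$ copies of $Q$ and clauses of lengths $r_1,\dots,r_t$ attains the bound.

Finally, let $F$ be twin-free, possibly with negations, and let $M(F)=7^{n/8}$. Theorem 6, applied to $F'$, shows that no variable is frozen and that $F'$ is a disjoint union of copies of $Q$. The converse is immediate. □

## Conclusion

Each class of $r\ge2$ twins accounts for a factor of at most $r$ in the number of XSAT models, and each other variable for a factor of at most $7^{1/8}$. Removing twins thus lowers the worst-case growth rate from $3^{1/3}$ to exactly $7^{1/8}$. On exact cover instances with distinct nonempty sets, the worst-case search tree of Algorithm X with the shortest-clause rule is within a constant factor of the worst-case number of solutions. When 8 does not divide $n$, our results determine the maximum number of models of a twin-free formula only up to a constant factor.

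## References

Alon, N., and Friedland, S. 2008. The maximum number of perfect matchings in graphs with a given degree sequence. arXiv:0803.2578.

Byskov, J. M., Madsen, B. A., and Skjernaa, B. 2005. New algorithms for exact satisfiability. *Theoretical Computer Science* 332: 515–541.

Chen, S., Jiang, T., and Zhu, Y. 2026. Subexponential-time exact-one hitting set. arXiv:2611.00994.

Dahllöf, V., Jonsson, P., and Beigel, R. 2004. Algorithms for four variants of the exact satisfiability problem. *Theoretical Computer Science* 320: 373–394.

Eppstein, D. 2008. Analyzing Algorithm X. Blog post, *11011110*, January 2008.

Fomin, F. V., Grandoni, F., and Kratsch, D. 2009. A measure & conquer approach for the analysis of exact algorithms. *Journal of the ACM* 56(5).

Knuth, D. E. 2000. Dancing links. arXiv:cs/0011047.

Knuth, D. E. 2022. *The Art of Computer Programming, Volume 4B*. Addison-Wesley.

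Moon, J. W., and Moser, L. 1965. On cliques in graphs. *Israel Journal of Mathematics* 3: 23–28.

Zhou, J., and Yin, M. 2011. New worst-case upper bound for #XSAT. arXiv:1102.4924.
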